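\documentclass[a4paper,11pt]{article}

\usepackage[lmargin=30mm,rmargin=30mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\EE{\mathbb E}
\def\OPT{\mathrm{OPT}}
\def\LB{\mathrm{LB}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}
 {\begin{trivlist} \item[] {\bf Proof.\ }}{\hfill$\Box$ \end{trivlist}}

\title{Optimal Two-Level Partitions of Random\\ Wireless Networks are Honeycombs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The {\em two-level partition problem}\/ asks for integer labels on the nodes of a graph that minimise a weighted count of the edges whose labels agree modulo $k$ and modulo $kk'$. It contains the classical $k$-partition problem. We solve both problems asymptotically, for large $k$, on random disk graphs and their squares. When the mean degree grows faster than $k(\log k)^{3/2}$, we determine the optimal cost up to a factor $1+o(k^{-1/2})$. We also prove that every optimal solution is, apart from a vanishing proportion of the nodes, a honeycomb of regular hexagonal cells. Finally, we determine the strength of the standard relaxations. Clique inequalities attain a proportion $\pi/\sqrt{12}$ of the optimum, and no other inequalities supported on cliques can improve this, whereas the semidefinite bound is asymptotically exact.
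\\*[2mm]
{\bf Keywords}: graph partitioning, random geometric graphs, cutting planes, circle packing, telecommunications.
\end{abstract}

\section{Introduction}

Mobile networks are traditionally drawn as honeycombs. The plane is cut into regular hexagons, and each channel is reused on a triangular lattice of cells \cite{macdonald}. The optimisation literature takes a different view. It starts from an interference graph, assumes nothing about the shape of the solution, and asks for a partition of the nodes with as few conflicts as possible (e.g., \cite{eisenblatter}). We prove that, for large random networks, the second view leads back to the first.

Our starting point is the {\em 2-level partition problem}\/ (2L-PP) of Fairbrother, Letchford \& Briggs \cite{flb}, which models the assignment of cell identifiers. Neighbouring devices interfere if their identifiers agree modulo $k$, and interfere further if they agree modulo $kk'$. Those authors bound the optimum with three families of clique inequalities. They test the bounds on squares of random disk graphs on a torus, and observe gaps that are small but tend to grow with the density. This raises two questions. What do the optimal solutions of such instances look like? And how much of the optimum can clique inequalities certify?

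We answer both questions when $k$ is large. The leading term of the optimal cost is governed by circle packing, and does not depend on the shape of the cells. The shape is decided by a correction of relative size $2/\sqrt k$. Our main result identifies this correction and characterises the solutions that attain it: their cells are regular hexagons, they fit together as a honeycomb, and each is reused in the six directions faced by its sides. As far as we know, this is new even for the ordinary $k$-partition problem ($k$-PP).

Section~\ref{se:lit} reviews earlier work, and Section~\ref{se:results} states our results. Section~\ref{se:upper} gives an algorithm that attains the optimal cost asymptotically, and Section~\ref{se:lower} gives the matching lower bound. Open questions are listed in Section~\ref{se:conclusion}. The longer proofs are in the Appendix.

\section{Literature Review} \label{se:lit}

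We recall the 2L-PP and its relaxations in Subsection~\ref{sub:lit1}, and related geometric work in Subsection~\ref{sub:lit2}. Subsection~\ref{sub:lit3} states three theorems that we will use.

\subsection{The 2L-PP and its relaxations} \label{sub:lit1}

An instance consists of a graph $G=(V,E)$, positive integers $k,k'$ and weights $w,w'>0$. A {\em colouring}\/ gives each node a colour in $\{0,\ldots,kk'-1\}$. The {\em residue}\/ of a node is its colour modulo $k$. For $e\in E$, let $y_e\in\{0,1\}$ indicate that the ends of $e$ have the same residue, and let $z_e$ indicate that they have the same colour. For $S\subseteq V$, let $y(S)$ and $z(S)$ be the sums over the edges inside $S$. The {\em cost}\/ is $w\,y(V)+w'z(V)$, and its minimum is denoted by $\OPT$. The case $k'=1$ is the $k$-PP.

For $\rho>0$, define
\[
f(\rho)=\max_{j=0,1,2,\ldots}\left\{j-\frac1\rho\binom{j+1}{2}\right\},
\qquad F(\rho)=w\,f(\rho)+w'f(\rho/k').
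\]
The maximum is attained at $j=\lfloor\rho\rfloor$. The function $f$ is non-decreasing and $1$-Lipschitz, it vanishes exactly on $(0,1]$, and its slope tends to $1/2$. If $m$ objects are split as evenly as possible into $g$ classes, then $mf(m/g)$ pairs share a class. The {\em $y$-clique}\/ and {\em $z$-clique}\/ inequalities can therefore be written as
\begin{equation}\label{eq:clique}
y(C)\ge |C|\,f\big(|C|/k\big),\qquad z(C)\ge |C|\,f\big(|C|/(kk')\big),
\end{equation}
where $C$ is a clique. They come from Chopra \& Rao \cite{chopra}. A third family, linking $y(C)$ to $z(C)$, is derived in \cite{flb}.

More generally, suppose that $G[S]$ has stability number at most $\alpha$. Tur\'an's theorem (see \cite{alon}) gives, for every integer $j\ge0$, the {\em Tur\'an inequalities}
\begin{equation}\label{eq:turan}
y(S)\ge j|S|-\binom{j+1}{2}k\alpha,\qquad z(S)\ge j|S|-\binom{j+1}{2}kk'\alpha .
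\end{equation}

One can also apply the semidefinite relaxation of Frieze \& Jerrum \cite{frieze} at each level. It requires $y$ and $z$ to extend to non-negative symmetric matrices $Y$ and $Z$, with unit diagonal, such that $kY-J$ and $kk'Z-J$ are positive semidefinite. Here $J$ is the all-ones matrix. Eisenbl\"atter \cite{eisenblatter} reports that, in frequency planning, semidefinite bounds are much stronger than linear ones, and looks for a polyhedral explanation.

\subsection{Colouring disk graphs} \label{sub:lit2}

The closest earlier results concern colourings with no conflicts. McDiarmid \& Reed \cite{reed} show that, for disk graphs of large radius on point sets with a uniform density, the ratio of the chromatic number to the clique number tends to $\sqrt{12}/\pi$. Random points are treated by McDiarmid \& M\"uller \cite{muller}, and colourings with a limited number of conflicts per node by Kang, M\"uller \& Sereni \cite{kang}. In statistical physics, S\"ut\H{o} \cite{suto} shows that a single species of freely placed particles, with a unit penalty for each close pair, piles up on the sites of a densest packing. Our leading term has the same origin as these results. They do not, however, give the second term or the shape of the cells.

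De Grey \& Parts \cite{degrey} optimise the reuse distance within families of hexagonal tilings. The honeycomb theorem of Hales \cite{hales} allows arbitrary shapes, but it concerns the perimeter of cells of prescribed area. In our problem no cells are given, and boundaries cost nothing.

\subsection{Three known theorems} \label{sub:lit3}

The {\em width}\/ of a regular hexagon is the distance between opposite sides. We write $A=\sqrt3/2$ for the area of a regular hexagon of width $1$. A {\em packing}\/ is a set of points with pairwise distances at least $1$.

\begin{theorem}[Fejes T\'oth \cite{toth}] \label{th:toth}
Every Voronoi region of a planar packing has area at least $A$. Equality holds only for a regular hexagon of width $1$.
\end{theorem}

The next result is due to Leighton \& Shor \cite{leighton}. For this formulation, see \cite{garcia}.

\begin{theorem} \label{th:ls}
Place mass $1/m$ at each of $m$ independent uniform points in the unit square. With probability $1-O(m^{-2})$, this mass can be transported to the uniform distribution so that none of it moves further than $O(m^{-1/2}(\log m)^{3/4})$.
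\end{theorem}

The last result was conjectured by Cohn \& Elkies \cite{cohn} and proved in the recent preprint \cite{openai}. We use it only for the semidefinite bound.

\begin{theorem} \label{th:magic}
There is a real radial Schwartz function $\psi$ on $\RR^2$, with Fourier transform $\widehat\psi\ge0$, such that $\psi(0)=1$, $\int\psi=A$, and $\psi(p)\le0$ for $|p|\ge1$.
\end{theorem}

\section{Model and Main Results} \label{se:results}

We define the random instances (Subsection~\ref{sub:model}), describe their optimal colourings (\ref{sub:opt}) and compare the relaxations (\ref{sub:relax}).

\subsection{Random instances} \label{sub:model}

Let $V$ consist of $n$ independent uniform points on a square torus $\TT$ of side $L$. The instances in \cite{flb} are obtained by joining points at distance less than $1/2$ and then taking the square of the graph. We allow $G$ to be any graph on $V$ that contains this square and has all its edges shorter than $1$. In particular, $G$ may be the ordinary disk graph of radius $1$. Put
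\[
\lambda=n/L^2,\qquad a=k^{-1/2},\qquad \rho=A\lambda/k,\qquad N=L^2/A,
\]
so that $n=kN\rho$. We call $\rho$ the {\em load}. It is the expected number of nodes in a regular hexagon of width $a$. The mean degree is about $\pi\lambda=\pi k\rho/A$.

Throughout, $k'$, $w$ and $w'$ are fixed, $k$ and $L$ tend to infinity, and $\rho$ is bounded away from zero. Statements about the random instance hold with probability tending to one. For the finer results we also assume that
\begin{equation}\label{eq:regime}
\rho/(\log k)^{3/2}\to\infty\qquad\text{and}\qquad L/\sqrt k\to\infty .
\end{equation}

\subsection{Optimal colourings} \label{sub:opt}

\begin{theorem} \label{th:value}
Under \eqref{eq:regime},
\[
\OPT=n\,F\big((1+2a)\rho\big)+o(an\rho).
\]
In particular, if $\rho/\sqrt k\to\infty$, then
\[
\OPT=\Big(w+\frac{w'}{k'}\Big)\frac{\sqrt3\,\lambda n}{4k}\left(1+\frac{2+o(1)}{\sqrt k}\right).
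\]
\end{theorem}
\begin{proof}
See Sections~\ref{se:upper} and~\ref{se:lower}.
\end{proof}

\begin{theorem} \label{th:shape}
Assume \eqref{eq:regime}. For every colouring of cost $\OPT+o(an\rho)$, there are $(1+o(1))n/\rho$ regular hexagons of width $a$, called {\em cells}, each labelled with a residue, such that:
\begin{itemize}
\item[(a)] Outside a set of area $o(L^2)$, each point of $\TT$ lies in exactly one cell. All but $o(n)$ nodes lie in a cell labelled with their own residue.
\end{itemize}
Moreover, all but $o(n/\rho)$ cells have the following properties, where $p$ is the centre of the cell and $u_1,\ldots,u_6$ are the outward unit normals of its sides:
\begin{itemize}
\item[(b)] The cell contains $(1+o(1))\rho/k'$ nodes of each of the $k'$ colours with its residue, and $o(\rho)$ other nodes.
\item[(c)] For each $i$, there is a cell with centre $p+au_i+o(a)$ and with the same orientation, up to an angle $o(1)$.
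\item[(d)] For each $i$, there is a cell with centre $p+(1+a)u_i+o(a)$ and with the same label.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\noindent
{\bf Remark:} Part (d) distinguishes between the classical reuse patterns \cite{macdonald}. These have $k=i^2+ij+j^2$ with $i\ge j\ge0$, and their reuse directions approach the side normals only when $j/i\to0$. When $i=j$, for example, cells with the same label face each other corner to corner. Keeping them out of range then raises the coefficient $2$ in Theorem~\ref{th:value} to $4/\sqrt3$.
\medskip

We also obtain the price of requiring the two partitions to be nested.

\begin{corollary}
Let $\OPT_m$ be the least number of monochromatic edges in an $m$-colouring of $G$. Under \eqref{eq:regime},
\[
\OPT-w\,\OPT_k-w'\,\OPT_{kk'}=\frac{w'}{k'}\Big(1-\frac1{\sqrt{k'}}+o(1)\Big)an\rho .
\]
\end{corollary}
\begin{proof}
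Apply Theorem~\ref{th:value} to each of the three problems. For the last one, $\rho$ becomes $\rho/k'$ and $a$ becomes $a/\sqrt{k'}$. Now recall that the slope of $f$ tends to $1/2$.
\end{proof}

\subsection{Relaxations} \label{sub:relax}

Let $\LB_1$ be the lower bound given by non-negativity and the inequalities \eqref{eq:clique}. Let $\LB_2$ be the bound given by {\em all}\/ valid linear inequalities in $(y,z)$ whose support lies within a clique. The cutting-plane bound of \cite{flb} lies between the two. The next theorem does not assume \eqref{eq:regime}, so the degree may be of the same order as $k$.

\begin{theorem} \label{th:relax}
The following statements hold.
\begin{itemize}
\item[(a)] $\OPT=nF(\rho)+o(n\rho)$.
\item[(b)] Both $\LB_1$ and $\LB_2$ equal $nF\big(\pi\rho/\sqrt{12}\big)+o(n\rho)$.
\item[(c)] For fixed $\alpha$, non-negativity and the inequalities \eqref{eq:turan} with stability number at most $\alpha$ give a bound of $\OPT-O(n\rho/\sqrt\alpha)$.
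\item[(d)] If $\rho\to\infty$, the semidefinite bound is $(1-o(1))\OPT$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

At high load, the gap left by inequalities on cliques therefore tends to $1-\pi/\sqrt{12}\approx9.3\%$. At a fixed load with $1<\rho\le\sqrt{12}/\pi$, it tends to $100\%$.

\section{An Asymptotically Optimal Algorithm} \label{se:upper}

This section proves the upper bound in Theorem~\ref{th:value}. We assume \eqref{eq:regime}. We first construct a labelled honeycomb (Subsection~\ref{sub:tiling}), and then share the nodes evenly among its cells (Subsection~\ref{sub:balance}).

\subsection{The tiling} \label{sub:tiling}

Let $\delta=C\lambda^{-1/2}(\log\lambda)^{3/4}$, where $C$ is a large constant. By \eqref{eq:regime}, $\delta=o(a)$.

\begin{lemma} \label{le:tiling}
The plane can be tiled by regular hexagons of width $b=a(1+a+o(a))$, labelled with at most $k$ residues, so that distinct cells with the same label are at distance at least $1+2\delta$.
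\end{lemma}
\begin{proof}
We approximate $k$ greedily, as Bambah \& Chowla \cite{bambah} do for sums of two squares. Put
\[
r=\lfloor\sqrt k\rfloor,\qquad s=\big\lfloor\sqrt{(k-r^2)/3}\big\rfloor,\qquad k_0=r^2+3s^2 .
\]
Then $s\le k^{1/4}$ and $0\le k-k_0\le 6s+3$, so $\sqrt{k_0}=\sqrt k-o(1)$. The complex number $\beta=r+s\sqrt{-3}$ lies in the triangular lattice $\Lambda=\ZZ[(1+\sqrt{-3})/2]$, and its argument $\theta$ tends to $0$. The sublattice $\beta\Lambda$ has index $k_0$. Label the Voronoi regions of $b\Lambda$ by the cosets of $b\beta\Lambda$.

The nearest centres with a common label are $b\sqrt{k_0}$ apart, in a direction at angle $\theta$ to a side normal. The extent of a cell in that direction is $b(\cos\theta+\sin\theta/\sqrt3)\le b(1+\theta)$. All other such centres are at least $b\sqrt{3k_0}$ apart. So we can take $b=(1+2\delta)/(\sqrt{k_0}-1-\theta)$.
\end{proof}

\subsection{Balancing the cells} \label{sub:balance}

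View $\TT$ as the square $[0,L]^2$, and cut it into equal squares of side between $1$ and $2$. Let $\varepsilon=(\log k)^{-1/8}$. Call a square $Q$ {\em typical}\/ if it avoids the boundary of $[0,L]^2$, its number of nodes is within a factor $1\pm\varepsilon a$ of the mean, and its nodes can be spread uniformly over $Q$ with no mass moving further than $\delta$. The colouring is constructed in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{Honeycomb colouring}
\label{alg:main}
Overlay the tiling of Lemma~\ref{le:tiling} on $[0,L]^2$\;
Spread the nodes of each typical square uniformly over it, obtaining a fractional assignment of nodes to cells; let $m_H$ be the mass received by cell $H$\;
Round the assignment, using only pairs in its support, so that each cell $H$ receives $n_H\in\{\lfloor m_H\rfloor,\lceil m_H\rceil\}$ nodes and $\sum_H n_HF(n_H)$ is least\;
Split the nodes assigned to each cell evenly among the $k'$ colours with its residue\;
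Give each remaining node a uniformly random colour\;
\end{algorithm}

\begin{proposition} \label{pr:upper}
Algorithm~\ref{alg:main} gives a colouring of cost at most $nF((1+2a)\rho)+o(an\rho)$.
\end{proposition}
\begin{proof}
Each assigned node is within $\delta$ of its cell and at least $1$ from the boundary of $[0,L]^2$. So assigned nodes conflict only when they share a cell, and these conflicts cost at most $\sum_Hn_HF(n_H)$, where empty cells contribute zero.

The function $m\mapsto mF(m)$ is affine between consecutive integers. The rounding step is therefore a network flow problem with integer bounds, for which the fractional assignment is feasible. Hence
\[
\sum_Hn_HF(n_H)\le\sum_Hm_HF(m_H)\le nF\big((1+\varepsilon a)\lambda Ab^2\big)=nF\big((1+2a)\rho\big)+o(an\rho).
\]

By Chernoff's bound and Theorem~\ref{th:ls}, a square that avoids the boundary is atypical with probability at most $2\exp(-c\varepsilon^2\rho)+O(\lambda^{-2})=O(a^4)$, where $c>0$ is a constant. The number of nodes within distance $1$ of a square has fourth moment $O(\lambda^4)$. By the Cauchy--Schwarz inequality, the expected number of edges with an end in an atypical square is thus $O\big(\lambda^2(a^2L^2+L)\big)=o(an\lambda)$. Each such edge is in conflict with probability $1/k$. By Markov's inequality, they add $o(an\rho)$ to the cost.
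\end{proof}

\section{The Lower Bound} \label{se:lower}

After some preprocessing (Subsection~\ref{sub:pre}) and two geometric lemmas (\ref{sub:geom}), we bound the slack in Tur\'an's inequality for a single residue (\ref{sub:slack}). We then sum over the residues (\ref{sub:sum}).

\subsection{Preprocessing} \label{sub:pre}

\begin{lemma} \label{le:clean}
There is a set $U$ of $n-o(an)$ nodes, any two of which are adjacent if their distance is less than $1-a^{1.1}$.
\end{lemma}
\begin{proof}
The disks of radius $1/2$ about two such points overlap in area $\Omega(a^{1.65})=\Omega(\lambda^{-0.825})$. The points are adjacent if the overlap contains a node. So a given node has a non-neighbour at distance less than $1-a^{1.1}$ with probability at most $\pi\lambda\exp(-\Omega(\lambda^{0.175}))=O(a^2)$. Delete all nodes that do.
\end{proof}

When working with $U$, we dilate the torus by $1/(1-a^{1.1})$, so that nodes of $U$ at distance less than $1$ are adjacent. This changes $L$, $N$, $\lambda$ and $\rho$ by factors $1+o(a)$, which does not affect any of our statements. We keep the same letters.

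Suppose now that $\rho\to\infty$, and put $\gamma=\rho^{-1/5}$. Cut $\TT$ into equal square {\em pixels}\/ of side between $\gamma a$ and $2\gamma a$. Call a node {\em light}\/ if its pixel holds at most $1+\gamma$ times the expected number of nodes. By Chebyshev's inequality, a given node fails to be light with probability $O(\gamma^{-4}\rho^{-1})=o(1)$. So all but $o(n)$ nodes are light. Counting pixels shows that
\begin{equation}\label{eq:light}
\text{a polygon $P$ of perimeter $O(a)$ holds at most $\lambda|P|+o(\rho)$ light nodes,}
\end{equation}
where $|P|$ denotes area. The rest of this section uses nothing else about the random instance.

\subsection{Two geometric lemmas} \label{sub:geom}

For a point $x$ of a packing $X\subset\TT$, write the area of its Voronoi region as $A(1+\sigma_x)$. By Theorem~\ref{th:toth},
\begin{equation}\label{eq:sigma}
\sigma_x\ge0\qquad\text{and}\qquad\sum_{x\in X}\sigma_x=N-|X| .
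\end{equation}
A {\em frame}\/ is a cyclic sequence of unit vectors $u_1,\ldots,u_6$ with consecutive angles $\pi/3$. We say that $x$ is {\em $\tau$-regular}\/ if there are a frame and points $x_1,\ldots,x_6\in X$ with $|x_i-x-u_i|\le\tau$. We call these six points the {\em partners}\/ of $x$.

\begin{lemma} \label{le:voronoi}
If $x$ is $\tau$-regular and $\tau$ is small enough, then its partners are the only other points of $X$ within distance $3/2$, and
\begin{equation}\label{eq:voronoi}
\sigma_x=\frac13\sum_{i=1}^6\big(|x_i-x|-1\big)+O(\tau^2).
\end{equation}
Conversely, if $\sigma_x$ is small enough, then $x$ is $O(\sigma_x)$-regular.
\end{lemma}
\begin{proof}
A point at distance between $1$ and $3/2$ from $x$ is within $0.9$ of some $x+u_i$. This proves the first claim, and shows that the Voronoi region is the hexagon determined by the partners. Its area is a smooth function of them. Consider the configuration $x_i=x+u_i$. A radial displacement of $x_i$ moves a side of length $1/\sqrt3$ at half speed. To first order, a tangential displacement turns that side about its midpoint and leaves the area unchanged. Since $1/(2\sqrt3A)=1/3$, we obtain \eqref{eq:voronoi}.

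Now let $\sigma_x\to0$. By compactness and the equality case of Theorem~\ref{th:toth}, $x$ is $o(1)$-regular. Let $D=\sum_i(|x_i-x|-1)$, a sum of non-negative terms. Since $|x_i-x_{i+1}|\ge1$, each of the six angles at $x$ is at least $\pi/3-O(D)$. The angles sum to $2\pi$, so $x$ is $O(D)$-regular. Then \eqref{eq:voronoi} gives $\sigma_x=D/3+O(D^2)$, whence $D=O(\sigma_x)$.
\end{proof}

The second lemma is Lhuilier's classical inequality for equiangular hexagons, with a remainder term.

\begin{lemma} \label{le:hexagon}
Let $P\ne\emptyset$ be the intersection of six half-planes whose outward normals $u_i$ form a frame. Put $h_i=\max_{q\in P}q\cdot u_i$ and $b=\frac13\sum_ih_i$. Then there is a point $p$ such that
\[
|P|\le Ab^2-\frac2{\sqrt3}\sum_{i=1}^6\big(h_i-b/2-p\cdot u_i\big)^2 .
\]
\end{lemma}
\begin{proof}
Side $i$ has length $\frac2{\sqrt3}(h_{i-1}+h_{i+1}-h_i)$, possibly zero. Hence $\sqrt3\,|P|=\sum_i(2h_ih_{i+1}-h_i^2)$. This circulant form has eigenvalue $1$ on constant vectors, eigenvalue $0$ on the vectors $(p\cdot u_i)_i$, and eigenvalues $-2,-2,-3$ on the orthogonal complement of these. Decompose $h$ accordingly.
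\end{proof}

\subsection{The slack in Tur\'an's inequality} \label{sub:slack}

Let $S\subseteq U$, and let $e(S)$ be the number of pairs in $S$ at distance less than $1$. For an integer $j\ge1$, define the {\em slack}
\[
\Phi_j(S)=N+\big(e(S)-j|S|\big)\Big/\binom{j+1}{2}.
\]
For $v\in S$, let $d(v)$ count the points of $S$ at distance less than $1$ from $v$, including $v$. Order $S$ uniformly at random, and select $v$ if it comes first among these $d(v)$ points. The selected points form the {\em random packing}\/ of $S$. This construction comes from the standard proof of the Caro--Wei bound (see \cite{alon}).

\begin{lemma} \label{le:random}
The random packing $X$ of $S$ satisfies $\Phi_j(S)\ge\EE(N-|X|)\ge0$. Suppose further that $j\to\infty$ and $\Phi_j(S)\le a^{0.9}N$. Put $\eta=\max\{a^{0.01},2/j\}$ and $W=\{v\in S:|d(v)-j|\le\eta j\}$. Then:
\begin{itemize}
\item[(a)] $\EE(N-|X\cap W|)\le5a^{0.88}N$;
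\item[(b)] both $|S|$ and $|W|$ equal $(1+o(1))jN$;
\item[(c)] if $R\subseteq S$ and $|R|=o(jN)$, then $\EE|X\setminus R|=N-o(N)$.
\end{itemize}
\end{lemma}
\begin{proof}
A point $v$ is selected with probability $1/d(v)$, and $2e(S)=\sum_v(d(v)-1)$. This gives the identity
\[
\Phi_j(S)=\EE(N-|X|)+\sum_{v\in S}\frac{(d(v)-j)(d(v)-j-1)}{j(j+1)\,d(v)} .
\]
The first term is non-negative by \eqref{eq:sigma}, and the others because $d(v)$ is an integer. For $v\notin W$, the summand is at least $(d(v)-j)^2/(4j^2d(v))$. This is at least $\eta^2/(4d(v))$, and also at least $\eta^2/(8j)$. Hence $\EE|X\setminus W|\le4a^{0.88}N$, which gives (a), and $|S\setminus W|=o(jN)$. Each point of $W$ is selected with probability $(1+o(1))/j$, so (b) and (c) follow from (a).
\end{proof}

The next proposition is the key step. Small slack forces $S$ to consist of clusters of about $\rho$ nodes near a triangular lattice. By \eqref{eq:light}, each cluster needs area about $Aa^2$. The clusters therefore push the lattice apart, and regular hexagons do so least.

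\begin{proposition} \label{pr:key}
Let $\rho\to\infty$ and $j=(1+o(1))\rho$. Suppose that $S\subseteq U$ satisfies $\Phi_j(S)\le a^{0.9}N$, and that all but $o(\rho N)$ of its nodes are light.
\begin{itemize}
\item[(a)] If $S'\subseteq S$ and $j'=\Theta(\rho)$, then $\Phi_{j'}(S')\ge(2-o(1))aN$.
\item[(b)] If $\Phi_j(S)\le(2+o(1))aN$, then there are $(1+o(1))N$ disjoint regular hexagons of width $a$, each containing $(1+o(1))\rho$ light nodes of $S$. For all but $o(N)$ of them, with centre $p$ and side normals $u_i$, each point $p+(1+a)u_i$ is within $o(a)$ of the centre of another.
\end{itemize}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Because part (a) applies to subsets, it handles the second level too. A single colour cannot be packed more tightly than the residue class that contains it.

\subsection{Summing over the residues} \label{sub:sum}

We now complete the proof of Theorem~\ref{th:value}. Put $\tilde\rho=(1+2a)\rho$, $j=\lfloor\tilde\rho\rfloor$ and $j'=\lfloor\tilde\rho/k'\rfloor$. By Proposition~\ref{pr:upper}, it suffices to consider a colouring of cost at most $nF(\tilde\rho)+o(an\rho)$. Let $S_r$ be the set of nodes of $U$ with residue $r$, and let $S'_c$ be the set with colour $c$. We have
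\[
y(V)\ge\sum_re(S_r)=j|U|-\binom{j+1}{2}\sum_r\big(N-\Phi_j(S_r)\big).
\]
Since $|U|=(1-o(a))n$ and $(1-2a)kN=(1+o(a))n/\tilde\rho$, it follows that
\begin{equation}\label{eq:ysum}
y(V)\ge nf(\tilde\rho)+\binom{j+1}{2}\sum_r\big(\Phi_j(S_r)-2aN\big)-o(an\rho).
\end{equation}
In the same way,
\begin{equation}\label{eq:zsum}
z(V)\ge nf(\tilde\rho/k')+\binom{j'+1}{2}\sum_c\big(\Phi_{j'}(S'_c)-2aN\big)-o(an\rho).
\end{equation}
Both binomial coefficients are $\Theta(\rho^2)$, and $kN\rho^2\sim n\rho$. All slacks are non-negative, so the bound on the cost implies $\sum_r\Phi_j(S_r)=O(akN)$. Also, only $o(kN\rho)$ nodes are not light. Hence all but $o(k)$ of the sets $S_r$ satisfy the hypotheses of Proposition~\ref{pr:key}.

Apply part (a) to each such $S_r$ and to its $k'$ colour classes. The corresponding summands in \eqref{eq:ysum} and \eqref{eq:zsum} are at least $-o(aN)$. Each of the other $o(k)$ summands is at least $-2aN$. So both sums are at least $-o(akN)$, and the cost is at least $nF(\tilde\rho)-o(an\rho)$. This proves the first formula in Theorem~\ref{th:value}. The second follows from $f(\rho)=\rho/2+O(1)$.

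For later use, note that the bound on the cost now forces both sums to be $o(akN)$. Consequently,
\begin{equation}\label{eq:tight}
\Phi_j(S_r)\le(2+o(1))aN\qquad\text{for all but $o(k)$ residues $r$.}
\end{equation}
Subtracting the lower bound on $w\,y(V)$ from the cost also gives
\begin{equation}\label{eq:ztight}
z(V)\le(1+o(1))\,n\rho/(2k').
\end{equation}

\section{Conclusions} \label{se:conclusion}

On large random networks with many colours, hexagonal cells are forced by the minimisation of interference, both for the $k$-PP and for the 2L-PP. Our results also indicate where to look for better bounds. Inequalities supported on cliques cannot close the gap, but inequalities on sets of bounded stability number come arbitrarily close, and at high load semidefinite programming closes it.

The results are asymptotic in $k$, and do not settle small cases such as $k=3$. We also leave open whether a perfect honeycomb is exactly optimal, in the limit of high density, when $k$ is a fixed large square. A third question is the size of the second term at loads below $(\log k)^{3/2}$, where our method of balancing the cells becomes too expensive.

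\section*{Appendix}

\noindent
{\bf Proof of Proposition~\ref{pr:key}:}
Put $t=a^{0.8}$, and note that $t^2=o(a)$. In this proof, ``almost all'' means all but $o(N)$. Let $\eta$ and $W$ be as in Lemma~\ref{le:random}.

\medskip\noindent
{\em Step 1: clusters.} By Lemma~\ref{le:random}(a), $W$ contains a packing with at least $N-5a^{0.88}N$ points. Extend it to a packing $X$ that is maximal within $W$. By \eqref{eq:sigma}, almost all $x\in X$ have $\sigma_x\le t$.

Say that $x$ {\em covers}\/ $v$ if $|x-v|<1$. By maximality, every point of $W$ is covered by a point of $X$. The number of covering pairs is at most $\sum_{x\in X}d(x)\le(1+\eta)jN$, while $|W|=(1+o(1))jN$. So only $o(jN)$ points of $W$ are covered more than once. Let $K_x$ be the set of points of $W$ covered by $x$ alone. Then
\[
\sum_{x\in X}|K_x|=(1+o(1))jN,\qquad |K_x|\le(1+\eta)j,\qquad |X|\le N.
\]
Hence there is an $\varepsilon\ge\eta$, tending to zero, such that $|K_x|\ge(1-\varepsilon)j$ for almost all $x$. Call $x$ {\em good}\/ if this inequality holds and $\sigma_x\le t$.

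By Lemma~\ref{le:voronoi}, a good point $x$ is $O(t)$-regular. Denote its frame by $u_{xi}$ and its partners by $x_i$. Let $v\in K_x$ and $r=|v-x|<1$. Some $u_{xi}$ makes an angle of at most $\pi/6$ with $v-x$, so
\[
1\le|v-x_i|\le\big(1-\sqrt3\,r+r^2\big)^{1/2}+O(t)\le1-0.35\,r+O(t).
\]
Thus $K_x$ lies within $O(t)$ of $x$. In particular, every point of $K_x$ is counted in $d(v)$. Since $d(v)\le(1+\varepsilon)j$,
\begin{equation}\label{eq:few}
\text{each $v\in K_x$ covers at most $2\varepsilon j$ points of $S\setminus K_x$.}
\end{equation}

\medskip\noindent
{\em Step 2: polygons.} Put $m=\lfloor2\varepsilon j\rfloor+1$. For good $x$, let $\ell_{xi}$ be the $m$th largest value of $(v-x)\cdot u_{xi}$ over $v\in K_x$. Define
\[
P_x=\{q:\ (q-x)\cdot u_{xi}\le\ell_{xi}\ \text{ for } i=1,\ldots,6\}.
\]
This polygon lies within $O(t)$ of $x$ and contains at least $(1-13\varepsilon)j$ points of $K_x$. The polygons are disjoint. By Lemma~\ref{le:random}(b), they contain all but $o(jN)$ points of $S$. Define also
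\[
h_{xi}=\max_{q\in P_x}(q-x)\cdot u_{xi},\qquad
b_x=\frac13\sum_ih_{xi},\qquad
\delta_{xi}(q)=h_{xi}-(q-x)\cdot u_{xi}.
\]
Then $h_{xi}\le\ell_{xi}$, and $\delta_{xi}\ge0$ on $P_x$. Since the vectors of a frame sum to zero,
\begin{equation}\label{eq:viviani}
\sum_{i=1}^6\delta_{xi}(q)=3b_x\qquad\text{for every } q.
\end{equation}

Suppose that $x$ and its partner $x'=x_i$ are both good. By Lemma~\ref{le:voronoi}, $x$ is a partner of $x'$, with index $i'$ say. Both $u_{xi}$ and $-u_{x'i'}$ are within $O(t)$ of the unit vector from $x$ to $x'$. Put $g_{xi}=|x-x'|-1-h_{xi}-h_{x'i'}$. For $q$ and $q'$ within $O(t)$ of $x$ and $x'$, respectively, Taylor expansion gives
\begin{equation}\label{eq:distance}
|q-q'|=1+g_{xi}+\delta_{xi}(q)+\delta_{x'i'}(q')+O(t^2).
\end{equation}
There is a point $q\in K_x$ with $\delta_{xi}(q)\le0$, and there are at least $m$ points $q'\in K_{x'}$ with $\delta_{x'i'}(q')\le0$. By \eqref{eq:few}, one of the latter has $|q-q'|\ge1$. Therefore
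\begin{equation}\label{eq:gap}
g_{xi}\ge-O(t^2).
\end{equation}
If $x$ is good and $x_i$ is not, set $g_{xi}=0$. For good $x$, let
\[
c_x=\min\Big\{2b_x+\frac13\sum_i|g_{xi}|,\ 3a\Big\}.
\]

\medskip\noindent
{\em Step 3: a second packing.} We claim that, for $S'$ and $j'$ as in (a),
\begin{equation}\label{eq:second}
\Phi_{j'}(S')\ge\sum_{x\text{ good}}c_x-o(aN).
\end{equation}
As $c_x\le3a$, we may assume that $\Phi_{j'}(S')\le a^{0.9}N$. Let $X'$ be the random packing of $S'$. Each polygon contains at most one point of $X'$. Apply Lemma~\ref{le:random}(c) to the set of points of $S'$ outside the polygons. It shows that the expected number of occupied polygons is $N-o(N)$.

Call $x\in X$ {\em full}\/ if it and its six partners are good and their seven polygons are occupied. Call it {\em inner}\/ if it and its six partners are full. A disk of radius $3$ contains a bounded number of points of $X$. So the expected number of points that are not inner is $o(N)$.

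Let $x$ be full, and let $q$ be the point of $X'$ in $P_x$. Then $q$ is $O(t)$-regular in $X'$, and its partners $q_i$ lie in the polygons $P_{x_i}$. By \eqref{eq:voronoi} and \eqref{eq:distance}, its Voronoi region in $X'$ satisfies
\[
\sigma_q=\frac13\sum_{i=1}^6\big(g_{xi}+\delta_{xi}(q)+\delta_{x_ii'}(q_i)\big)+O(t^2).
\]
Sum this over all full $x$. If $x$ is inner, each term $\delta_{xi}(q)$ occurs twice, once for $x$ and once for $x_i$. All other $\delta$ terms are non-negative, as are the values of $\sigma$ at the other points of $X'$. So \eqref{eq:sigma}, \eqref{eq:viviani} and \eqref{eq:gap} give
\[
N-|X'|\ge\sum_{x\text{ inner}}\Big(2b_x+\frac13\sum_i|g_{xi}|\Big)-O(t^2N)\ge\sum_{x\text{ inner}}c_x-o(aN).
\]
Taking expectations, and using $c_x\le3a$ and Lemma~\ref{le:random}, we obtain \eqref{eq:second}.

\medskip\noindent
{\em Step 4: areas.} Almost all of the polygons contain at least $(1-o(1))\rho$ light nodes of $S$. Let $P_x$ be one of them. Its perimeter is $2\sqrt3\,b_x$. So either $b_x\ge2a$, or \eqref{eq:light} applies and gives
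\begin{equation}\label{eq:area}
|P_x|\ge(1-o(1))\rho/\lambda=(1-o(1))Aa^2 .
\end{equation}
In the second case, Lemma~\ref{le:hexagon} gives $b_x\ge(1-o(1))a$. Hence $c_x\ge(2-o(1))a$ for almost all $x$. Since every $c_x$ is non-negative, \eqref{eq:second} proves (a).

\medskip\noindent
{\em Step 5: equality.} Suppose that $\Phi_j(S)\le(2+o(1))aN$, and apply \eqref{eq:second} with $S'=S$ and $j'=j$. Together with Step~4, it shows that $c_x=(2+o(1))a$ for almost all $x$. So, for almost all $x$, we have $b_x=(1+o(1))a$, each $g_{xi}$ is $o(a)$, and \eqref{eq:area} holds. By Lemma~\ref{le:hexagon}, there is then a point $p_x$ with $\delta_{xi}(p_x)=a/2+o(a)$ for all $i$. Let $H_x$ be the regular hexagon of width $a$ with centre $p_x$ and side normals $u_{xi}$. It differs from $P_x$ only within strips of total area $o(a^2)$. By \eqref{eq:light}, it contains $(1+o(1))\rho$ light nodes of $S$.

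By \eqref{eq:distance}, the centres of the hexagons of two partners are at distance $1+a+o(a)$. For almost all $x$, the hexagons of $x$ and of all six partners are defined. Consecutive partners of $x$ are partners of each other, so the six triangles $p_xp_{x_i}p_{x_{i+1}}$ have all sides equal to $1+a+o(a)$. Hence $p_{x_i}=p_x+(1+a)u_i+o(a)$ for some frame $u_i=u_{xi}+O(t)$. Rotate $H_x$ about its centre to this frame. This moves its boundary by $o(a)$ and changes its number of light nodes by $o(\rho)$. Part (b) follows.\hfill$\Box$\\

\noindent
{\bf Proof of Theorem~\ref{th:shape}:}
By Subsection~\ref{sub:sum}, and in particular \eqref{eq:tight}, Proposition~\ref{pr:key}(b) applies to all but $o(k)$ of the sets $S_r$. Take the resulting hexagons as cells, with label $r$. There are $(1+o(1))kN$ of them, and (d) holds. Each cell {\em owns}\/ the $(1+o(1))\rho$ light nodes of $S_r$ that it contains, and no node has two owners. So all but $o(n)$ nodes are owned. Also, by \eqref{eq:light}, a disk of radius $O(a)$ meets only $O(1)$ cells.

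The pixels that meet cells hold $n-o(n)$ light nodes, so their total area is at least $(1-o(1))L^2$. The pixels that meet cell boundaries have total area $o(L^2)$. Thus the union of the cells has area $(1-o(1))L^2$. The sum of their areas is $(1+o(1))kNAa^2=(1+o(1))L^2$. If $M(q)$ denotes the number of cells containing $q$, it follows that
\begin{equation}\label{eq:tile}
\int_\TT|M(q)-1|\,dq=o(L^2).
\end{equation}
This proves (a).

By \eqref{eq:tile} and averaging, for all but $o(kN)$ cells the integral of $|M-1|$ over the concentric disk of radius $3a$ is $o(a^2)$. Magnify such disks by $1/a$, and pass to any convergent subsequence. In the limit, a disk of radius $3$ is tiled by regular hexagons of width $1$. At a corner of the central tile, the angles of the tiles are $2\pi/3$ or $\pi$, and they sum to $2\pi$. Since one of them is $2\pi/3$, exactly three corners meet there. So each side of the central tile is a full side of another tile. This proves (c).

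For each cell and each of its $k'$ colours, count the owned nodes of that colour. These counts have mean $(1+o(1))\rho/k'$. The nodes owned by a cell form a clique, so \eqref{eq:ztight} shows that the mean square is at most $(1+o(1))(\rho/k')^2$. The variance is therefore $o(\rho^2)$. By \eqref{eq:light}, each cell contains only $o(\rho)$ light nodes that it does not own. Finally, there are $o(n)$ nodes that are not light, and each lies in $O(1)$ cells. This proves (b).\hfill$\Box$\\

\noindent
{\bf Proof of Theorem~\ref{th:relax}:}
We begin with the lower bounds. We write them out for $y$; the arguments for $z$ are the same, with $kk'$ in place of $k$.

Fix $\ell\ge1$, and take $U$ from Subsection~\ref{sub:pre}. Cut the torus into equal squares of side $\ell'\in[\ell,2\ell]$. A stable subset of $U$ within one square is a packing in a torus of side $\ell'+1$. By \eqref{eq:sigma}, it has at most $(\ell'+1)^2/A$ points. Summing \eqref{eq:turan} over the squares, with $j=\lfloor\rho\rfloor$, gives
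\[
y(V)\ge j|U|-\binom{j+1}{2}kN(1+1/\ell)^2\ge nf(\rho)-O(n\rho/\ell).
\]
Letting $\ell$ grow gives the lower bound in (a). Once (a) is proved, (c) follows on taking $\ell$ of order $\sqrt\alpha$. (For small $\alpha$, it is trivial.)

Next, work on the original torus and fix a small $\varepsilon>0$. For $p\in\TT$, let $C_p$ be the set of nodes at distance less than $1/2-\varepsilon$ from $p$. Let $\Omega$ be the set of points $p$ within $\varepsilon$ of a node. If $p\in\Omega$, then $C_p$ is a clique. Moreover,
\[
\int_\TT|C_p|\,dp=\frac{\pi n}4(1-2\varepsilon)^2,\qquad
\EE\int_{\TT\setminus\Omega}|C_p|\,dp\le\frac{\pi n}4\Big(1-\frac{\pi\varepsilon^2}{L^2}\Big)^{n-1}=o(n).
\]
An edge lies inside $C_p$ for a set of points $p$ of area at most $\pi/4$. Integrating \eqref{eq:clique} over $\Omega$ therefore gives, for every integer $j\ge0$,
\[
\frac\pi4\,y(V)\ge j\int_\Omega|C_p|\,dp-\binom{j+1}{2}kL^2 .
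\]
Put $\rho'=\pi\lambda/(4k)=\pi\rho/\sqrt{12}$ and $j=\lfloor\rho'\rfloor$. We obtain $y(V)\ge nf(\rho')-O(\varepsilon n\rho)$. Hence $\LB_1\ge nF(\rho')-o(n\rho)$.

Both upper bounds use the following construction. Partition $\TT$ into regions of area at most $B=\Theta(1)$, and let $g=\Theta(k)$ be an integer. Number the nodes of each region consecutively, and classify them modulo $g$ and modulo $gk'$. The conflicts within a region with $m$ nodes then cost at most $mF(m/g)$. The region of a given node contains a number of nodes with mean at most $1+\lambda B$ and variance at most $\lambda B$. Since $F$ is monotone and Lipschitz, the expected cost within regions is at most
\begin{equation}\label{eq:regions}
nF(\lambda B/g)+o(n\rho).
\end{equation}

For (a), fix a large integer $q$. As regions, take the Voronoi regions of $\Lambda/(q-1)$, cut off at the boundary of $[0,L]^2$, where $\Lambda$ is the unit triangular lattice. Divide them into $q^2$ groups according to the cosets of $q\Lambda$ in $\Lambda$. Distinct hexagons in one group are at planar distance at least $1$. Give each group its own $g=\lfloor k/q^2\rfloor$ residues. Recolour the nodes within distance $1$ of the boundary at random, at an expected cost of $O(n\rho/L)$. Since $\lambda B/g=(1+O(1/q))\rho$, the bound \eqref{eq:regions} gives a colouring of expected cost at most $nF(\rho)+O(n\rho/q)$.

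For (b), take as regions equal squares of side $s\in[\varepsilon,2\varepsilon]$. The squares that meet a given clique have a union of diameter at most $1+3s$. By the isodiametric inequality, there are at most $m_0=\pi(1+3s)^2/(4s^2)$ of them. Take $g=\lfloor k/m_0\rfloor$. Define $y$ and $z$ inside each square by the classification above, and set them to zero on edges between squares. Every clique then meets at most $m_0g\le k$ first-level classes, each divided into at most $k'$ parts. So the restriction of $(y,z)$ to any clique comes from a colouring, and $(y,z)$ satisfies every inequality used in $\LB_2$. Since $\lambda s^2/g=(1+O(\varepsilon))\rho'$, its expected cost is at most $nF(\rho')+O(\varepsilon n\rho)$.

Now let $q\to\infty$ and $\varepsilon\to0$ slowly. Each of the two costs is non-negative, and its expectation is at most $o(n\rho)$ above a lower bound, of size $O(n\rho)$, that holds with probability tending to one. Markov's inequality, applied to the excess over that bound, completes the proof of (a) and (b).

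For (d), return to $U$, and let $\Psi$ be the periodisation on $\TT$ of the function in Theorem~\ref{th:magic}. As $\widehat\psi\ge0$, we have $\psi\le1$. So $\Psi(p)\le1$ if $|p|<1$, and $\Psi(p)\le0$ otherwise. The Fourier coefficients of $\Psi$ are non-negative, and the constant one is $A/L^2=1/N$. Thus $K-J/N$ is positive semidefinite, where $K=(\Psi(u-v))_{u,v\in U}$. Restricting any feasible matrix $Y$ to $U$, we obtain
\[
|U|+2y(V)\ge\langle K,Y\rangle\ge\frac1k\langle K,J\rangle\ge\frac{|U|^2}{kN}=(1-o(1))n\rho .
\]
When $\rho\to\infty$, the semidefinite bound is therefore at least $(1-o(1))(w+w'/k')n\rho/2$. By (a), this is $(1-o(1))\OPT$.\hfill$\Box$

\begin{thebibliography}{KMS08}

\bibitem[AS16]{alon}
N.~Alon and J.H. Spencer. {\em The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[BC47]{bambah}
R.P. Bambah and S.~Chowla. On numbers which can be expressed as a sum of two squares. {\em Proc. Nat. Inst. Sci. India}, 13:101--103, 1947.

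\bibitem[CE03]{cohn}
H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. {\em Ann. of Math.}, 157:689--714, 2003.

\bibitem[CR93]{chopra}
S.~Chopra and M.R. Rao. The partition problem. {\em Math. Program.}, 59:87--115, 1993.

\bibitem[dGP22]{degrey}
A.D.N.J. de Grey and J.~Parts. Tiling the plane with hexagons: improved separations for $k$-colourings. arXiv:2206.12635, 2022.

\bibitem[Eis02]{eisenblatter}
A.~Eisenbl\"atter. The semidefinite relaxation of the $k$-partition polytope is strong. In {\em Proc. IPCO IX}, pages 273--290. Springer, 2002.

\bibitem[FLB18]{flb}
J.~Fairbrother, A.N. Letchford and K.~Briggs. A two-level graph partitioning problem arising in mobile wireless communications. {\em Comput. Optim. Appl.}, 69:653--676, 2018.

\bibitem[FT53]{toth}
L.~Fejes T\'oth. {\em Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.

\bibitem[FJ97]{frieze}
A.~Frieze and M.~Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. {\em Algorithmica}, 18:67--81, 1997.

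\bibitem[GS15]{garcia}
N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. {\em Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem[Hal01]{hales}
T.C. Hales. The honeycomb conjecture. {\em Discrete Comput. Geom.}, 25:1--22, 2001.

\bibitem[KMS08]{kang}
R.J. Kang, T.~M\"uller and J.-S. Sereni. Improper colouring of (random) unit disk graphs. {\em Discrete Math.}, 308:1438--1454, 2008.

\bibitem[LS89]{leighton}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. {\em Combinatorica}, 9:161--187, 1989.

\bibitem[Mac79]{macdonald}
V.H. MacDonald. The cellular concept. {\em Bell Syst. Tech. J.}, 58:15--41, 1979.

\bibitem[MM11]{muller}
C.~McDiarmid and T.~M\"uller. On the chromatic number of random geometric graphs. {\em Combinatorica}, 31:423--488, 2011.

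\bibitem[MR99]{reed}
C.~McDiarmid and B.~Reed. Colouring proximity graphs in the plane. {\em Discrete Math.}, 199:123--137, 1999.

\bibitem[Ope26]{openai}
OpenAI. A sharp Fourier certificate for planar circle packing. Preprint, {\tt github.com/openai/math}, September 2026.

\bibitem[S\"ut11]{suto}
A.~S\"ut\H{o}. Ground state at high density. {\em Commun. Math. Phys.}, 305:657--710, 2011.

\end{thebibliography}

\end{document}
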